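# A Structured Decomposition of 32×32 Matrix Multiplication with Exponent below 2.756 over the Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a version of Pan's trilinear aggregation in which all but $O(n)$ of the correction terms come in pairs with a common factor. Applying the recursion of Kauers, Moosbauer and Wood to the $32\times32$ case gives an exact matrix multiplication algorithm with exponent below $2.756$, over every field of characteristic other than $2$ and $7$. To our knowledge, the best previous exponent for a base case of size below 100 was $2.7587$. The $30\times30$ case gives exponents below $2.7553$ in characteristic $2$ and below $2.7561$ in characteristic $7$.

**Keywords:** Bilinear complexity, Trilinear aggregation, Structured decompositions

## 1. Introduction

Strassen's algorithm [1] obtains the exponent $\log_2 7\approx 2.8074$ from an identity for $2\times2$ matrices. Much smaller exponents are known today, with $\omega\le 9/4$ over $\mathbb C$ announced in [2], but they rest on asymptotic constructions. Progress on exact algorithms with a small base case has been slower. Pan introduced trilinear aggregation [3] and used it in 1982 to reach $2.7734$ with a $44\times44$ base case [4]. Schwartz and Zwecher [5] lowered this to $2.7732$ in 2025. Khoruzhii, Gelß and Pokutta [6] then improved the method further and found a decomposition of rank $14197$ for $32\times32$ matrices, which gives $2.7587$. Solomonik and Bläser [7] use this figure as their benchmark and improve on it with much larger constructions, such as one for fourteen independent products of size $343$.

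Kauers, Moosbauer and Wood [8], building on Schönhage [9] and Romani [10], showed that a decomposition can be worth more than its rank indicates. Their algorithm merges products with a common factor into one rectangular recursive call. By computer search they found many decompositions with such factors, including one for $6\times6$ matrices with exponent $2.8019$. None of their new decompositions reaches the exponent $2.7743$ of Smirnov's $3\times3\times6$ algorithm [11]. This leaves the question whether shared factors can improve on the best exponents known for small base cases.

In this paper we show that they can. Over every field of characteristic other than $2$ and $7$ we prove
$$
\langle 32,32,32\rangle\le 11243\odot\langle1,1,1\rangle\ \oplus\ 496\odot\big(\langle2,1,1\rangle\oplus\langle1,2,1\rangle\oplus\langle1,1,2\rangle\big).
$$
This decomposition has $14219$ multiplications, which is $22$ more than that of [6]. Its exponent is nevertheless smaller, namely below $2.756$. It belongs to a family given by explicit formulas, and the proofs can be checked by hand.

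The aggregates and the cancellation by zero sums are Pan's [4]. Choosing Strassen's algorithm so that its products merge with other terms is an idea from [5]. The rank bound $n^3/3+3n^2+O(n)$ is due to [6], and we claim no novelty for it. We have not compared our formulas with theirs term by term. Our contribution is the pairing of the correction terms in Lemma 6 and the exponents that follow from it.

## 2. Background

Let $K$ be a field. We identify tensors with trilinear forms, so that $\langle n,m,p\rangle$ is the form $\operatorname{tr}(ABC)$ on matrices of sizes $n\times m$, $m\times p$ and $p\times n$. We write $T\le T'$, and call $T$ a restriction of $T'$, if $T$ arises from $T'$ by applying a linear map to each argument. The direct sum of $k$ copies of $T$ is $k\odot T$. If $T_1\le T_1'$ and $T_2\le T_2'$, where $T_1$ and $T_2$ are defined on the same spaces, then $T_1+T_2\le T_1'\oplus T_2'$.

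For linear forms $a,b,c$ on a common vector space we define the *bracket*
$$
[a,b,c]=a\otimes b\otimes c+b\otimes c\otimes a+c\otimes a\otimes b .
$$
It is linear in each entry and satisfies $[a,b,c]=[b,c,a]$. We call $a^{\otimes3}=a\otimes a\otimes a$ a *cube*, and we abbreviate
$$
\mathcal S=\langle2,1,1\rangle\oplus\langle1,2,1\rangle\oplus\langle1,1,2\rangle .
$$

**Lemma 1.** *A linear combination of two brackets with a common entry is a restriction of $\mathcal S$.*

*Proof.* After rotating the entries and absorbing the coefficients, the combination reads $[a,b,c]+[a,b',c']$. This is the sum of $a\otimes(b\otimes c+b'\otimes c')$ and its two cyclic shifts. These three tensors are restrictions of the three summands of $\mathcal S$. ∎

We use the main theorem of [8] for square matrices.

**Theorem 2** (Kauers, Moosbauer, Wood [8, Theorem 7]). *Let $\langle n,n,n\rangle\le\bigoplus_i s_i\odot\langle n_i,m_i,p_i\rangle$ with all $n_i,m_i,p_i<n$. Suppose that $\sum_i s_in_im_ip_i<n^3$ and that each of $\sum_i s_in_im_i$, $\sum_i s_im_ip_i$, $\sum_i s_ip_in_i$ exceeds $n^2$. Define $\omega_1,\omega_2,\omega_3$ by*
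$$
n^{\omega_1}=\sum_i s_in_i^{\omega_1-2}m_ip_i,\qquad
n^{\omega_2}=\sum_i s_in_im_i^{\omega_2-2}p_i,\qquad
n^{\omega_3}=\sum_i s_in_im_ip_i^{\omega_3-2}.
$$
*Consider the algorithm that makes one recursive call per summand and switches to the standard algorithm once a dimension is below a sufficiently large constant. It multiplies $N\times N$ matrices in $O(N^{\max(\omega_1,\omega_2,\omega_3)})$ arithmetic operations.*

## 3. Aggregate, then share

Trilinear aggregation computes three terms of a matrix product with one multiplication and then subtracts the unwanted terms. For $n\times n$ matrices there are about $n^3/3$ main products and $O(n^2)$ corrections. At the best base sizes the corrections account for more than a fifth of all multiplications, so it is worth looking for structure among them.

**Theorem 3.** *Let $n=2h$ with $h\ge3$, and suppose that $h-2\ne0$ in $K$. Then*
$$
\langle n,n,n\rangle\le s\odot\langle1,1,1\rangle\ \oplus\ \binom n2\odot\mathcal S,
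\qquad s=\frac{n^3+29n}{3}+11 .
$$
*If in addition $K$ has characteristic $2$, this holds with $s=(n^3+26n)/3+9$.*

We work with matrices $X$ of size $n+2$, divided into $2\times2$ blocks $X_{ij}$ with $0\le i,j\le h$. Rows and columns are indexed by pairs $(i,\alpha)$ with $\alpha\in\{0,1\}$. We write $\bar\alpha=1-\alpha$, and $x_{ij}^{\alpha\beta}$ denotes the linear form that returns the $(\alpha,\beta)$ entry of $X_{ij}$. Put
$$
\epsilon_0=1,\quad \epsilon_1=-1,\qquad w_0=w=2-h,\quad w_1=\dots=w_h=1 .
$$
Then $w\neq0$ and $\sum_k w_k=2$. Let $D$ be the diagonal matrix with entries $w_i\epsilon_\alpha$, and let $\mathbf 1$ be the all-ones vector. Note that $\mathbf 1^TD\mathbf 1=0$.

We call $X$ *normalized* if
$$
XD\mathbf 1=0,\qquad \mathbf 1^TDX=0, \tag{1}
$$
and
$$
x_{00}^{11}(X)=0,\qquad X_{jj}=\begin{pmatrix}0&*\\0&0\end{pmatrix}\quad\text{for }1\le j\le h. \tag{2}
$$
On the space of normalized matrices, consider the trilinear form $T(A,B,C)=\operatorname{tr}(ADBDCD)$. In coordinates,
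$$
T=\sum_{i,j,k=0}^h w_iw_jw_k\,T_{ijk},\qquad
T_{ijk}=\sum_{\alpha,\beta,\gamma}\epsilon_\alpha\epsilon_\beta\epsilon_\gamma\;x_{ij}^{\alpha\beta}\otimes x_{jk}^{\beta\gamma}\otimes x_{ki}^{\gamma\alpha}.
$$

**Lemma 4.** *We have $\langle n,n,n\rangle\le T$.*

*Proof.* Given an $n\times n$ matrix $M$, we build a matrix $X$ that depends linearly on $M$. Choose the blocks $X_{ij}$ with $i,j\ge1$ so that the corresponding part of $XD$ equals $M$. Set row $(0,1)$ and column $(0,0)$ to zero. Fill column $(0,1)$ so that $XD\mathbf 1$ vanishes in all rows $(i,\alpha)$ with $i\ge1$. Finally, fill row $(0,0)$ so that $\mathbf 1^TDX=0$. Both steps are possible because $w\ne0$.

Row $(0,0)$ is a linear combination of the other rows, so column $(0,0)$ stays zero and (1) holds. In each term of $\operatorname{tr}(ADBDCD)$, every index occurs once as a row and once as a column. Hence the indices $(0,0)$ and $(0,1)$ contribute nothing, and we obtain the trace of the product of the three original matrices.

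It remains to arrange (2). Let $\xi,\eta$ be vectors with $\mathbf 1^TD\xi=\mathbf 1^TD\eta=0$. Adding $\xi\mathbf 1^T+\mathbf 1\eta^T$ to $X$ preserves (1). It also preserves the trace, because the other two matrices satisfy (1). The entry $x_{jj}^{\alpha\beta}$ increases by $\xi_j^\alpha+\eta_j^\beta$. We take
$$
\xi_j^1=0,\quad \eta_j^1=-x_{jj}^{11}\quad(j\ge0),\qquad
\xi_j^0=x_{jj}^{10}-x_{jj}^{00},\quad \eta_j^0=-x_{jj}^{10}\quad(j\ge1),
$$
and solve $\mathbf 1^TD\xi=\mathbf 1^TD\eta=0$ for $\xi_0^0$ and $\eta_0^0$. The resulting matrix is normalized and depends linearly on $M$. ∎

We will use the linear forms
$$
y_{ij}^\alpha=x_{ij}^{\alpha\alpha},\qquad
f_{ij}^\alpha=x_{ij}^{\alpha\bar\alpha}-x_{ij}^{\alpha\alpha},\qquad
e_{ij}^\alpha=x_{ij}^{\bar\alpha\alpha}-x_{ij}^{\alpha\alpha}.
$$
Inside a sum over $\alpha$ alone, an omitted superscript is $\alpha$. Condition (1) says that
$$
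\sum_k w_kf_{jk}^\alpha=0,\qquad \sum_k w_ke_{ki}^\alpha=0 . \tag{3}
$$

For any indices $i,j,k$, not necessarily distinct, Pan's aggregates take the form
$$
\Theta_{ijk}=\sum_{\alpha,\beta,\gamma}\epsilon_\alpha\epsilon_\beta\epsilon_\gamma\,
(x_{ij}^{\alpha\beta}+x_{jk}^{\gamma\alpha}+x_{ki}^{\beta\gamma})\otimes
(x_{ij}^{\gamma\alpha}+x_{jk}^{\beta\gamma}+x_{ki}^{\alpha\beta})\otimes
(x_{ij}^{\beta\gamma}+x_{jk}^{\alpha\beta}+x_{ki}^{\gamma\alpha}).
$$
This is a sum of eight rank-one tensors. Rotating $(\alpha,\beta,\gamma)$ shifts the three factors cyclically. Grouping the eight terms accordingly, and writing $Y^\alpha=y_{ij}^\alpha+y_{jk}^\alpha+y_{ki}^\alpha$, we get
$$
\Theta_{ijk}=\sum_\alpha\epsilon_\alpha\Big(Y^{\otimes3}-[\,Y+f_{ij}+e_{ki},\ Y+e_{jk}+f_{ki},\ Y+e_{ij}+f_{jk}\,]\Big). \tag{4}
$$
To describe the unwanted terms, define
$$
Q_{ij}=\sum_{\alpha,\beta,\gamma}\epsilon_\alpha\epsilon_\beta\epsilon_\gamma\;x_{ij}^{\alpha\beta}\otimes x_{ij}^{\gamma\alpha}\otimes x_{ij}^{\beta\gamma}
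$$
and
$$
J_{ijk}=Q_{ij}+\sum_\alpha\epsilon_\alpha\Big([f_{ij},e_{ij},y_{jk}+y_{ki}]+[f_{ij},y_{ij}+e_{ij},e_{ki}]+[y_{ij}+f_{ij},e_{ij},f_{jk}]\Big). \tag{5}
$$

**Lemma 5.** *The following identities hold over $\mathbb Z$ for arbitrary matrices, normalized or not:*
$$
\Theta_{ijk}=(T_{ijk}+J_{ijk})+(T_{jki}+J_{jki})+(T_{kij}+J_{kij}), \tag{6}
$$
$$
Q_{ij}=(y_{ij}^0-y_{ij}^1)^{\otimes3}+\sum_\alpha\epsilon_\alpha\,[f_{ij},e_{ij},y_{ij}^{\bar\alpha}] . \tag{7}
$$

*Proof.* Expand $\Theta_{ijk}$ by choosing one of the positions $ij$, $jk$, $ki$ in each factor. The choice $(ij,jk,ki)$ and its rotations give $T_{ijk}$, $T_{jki}$ and $T_{kij}$. For the choice $(ij,ki,jk)$, all three superscripts are $\alpha\beta$, so the sum over $\gamma$ vanishes. Its two rotations vanish in the same way.

Every other choice uses some position at least twice. Since $\Theta_{ijk}$ is invariant under rotating $(i,j,k)$, it suffices to treat the position $ij$. Choosing it three times gives $Q_{ij}$. We have $\sum_\beta\epsilon_\beta x_{ij}^{\alpha\beta}=-\epsilon_\alpha f_{ij}^\alpha$ and $\sum_\gamma\epsilon_\gamma x_{ij}^{\gamma\alpha}=-\epsilon_\alpha e_{ij}^\alpha$. Hence the choices $(ij,ij,ki)$ and $(ij,ij,jk)$ give, respectively,
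$$
\sum_\alpha\epsilon_\alpha\big(f_{ij}\otimes e_{ij}\otimes y_{ki}+f_{ij}\otimes(y_{ij}+e_{ij})\otimes e_{ki}\big),
$$
$$
\sum_\alpha\epsilon_\alpha\big(f_{ij}\otimes e_{ij}\otimes y_{jk}+(y_{ij}+f_{ij})\otimes e_{ij}\otimes f_{jk}\big).
$$
The other four choices that use $ij$ twice give the cyclic shifts of these two tensors. The total is $J_{ijk}$, which proves (6).

Identity (7) is a form of Strassen's algorithm. With $X_{ij}=\begin{pmatrix}a&b\\c&d\end{pmatrix}$, its right side is
$$
(a-d)^{\otimes3}+[b-a,c-a,d]-[c-d,b-d,a].
$$
This expands to $a^{\otimes3}-d^{\otimes3}+[b,c,d]-[c,b,a]$, which is $Q_{ij}$. ∎

From now on all forms are restricted to normalized matrices. Put $E_{ij}=\sum_kw_kJ_{ijk}$ and $v_{ij}^\alpha=\sum_kw_k(y_{jk}^\alpha+y_{ki}^\alpha)$. By (3), the last two brackets in (5) cancel in the sum over $k$. Together with (7), this gives
$$
\begin{aligned}
E_{ij}&=2Q_{ij}+\sum_\alpha\epsilon_\alpha[f_{ij},e_{ij},v_{ij}]\\
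&=2(y_{ij}^0-y_{ij}^1)^{\otimes3}+\sum_\alpha\epsilon_\alpha[f_{ij},e_{ij},v_{ij}+2y_{ij}^{\bar\alpha}] .
\end{aligned} \tag{8}
$$
By definition,
$$
T=\sum_{i,j,k}w_iw_jw_k(T_{ijk}+J_{ijk})-\sum_{i,j}w_iw_jE_{ij}.
$$
Grouping the triples $(i,j,k)$ by rotation and applying (6), we obtain
$$
T=\sum_{i<j<k}w_iw_jw_k(\Theta_{ijk}+\Theta_{ikj})+\sum_{i<j}w_iw_jP_{ij}+\sum_iw_i^2V_i, \tag{9}
$$
where
$$
P_{ij}=w_i\Theta_{iji}+w_j\Theta_{jij}-E_{ij}-E_{ji},\qquad V_i=w_i(T_{iii}+J_{iii})-E_{ii}.
$$

Most of the corrections are in the tensors $P_{ij}$ with $i,j\ge1$. As written, each of them has $30$ terms. The next lemma rewrites it with $24$ terms that form twelve disjoint pairs, each with a common factor.

**Lemma 6.** *Let $i,j\ge1$ be distinct, and write*
$$
X_{ij}=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad X_{ji}=\begin{pmatrix}a'&b'\\c'&d'\end{pmatrix},\qquad \ell_i=x_{ii}^{01},\qquad \ell_j=x_{jj}^{01}.
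$$
*Then $P_{ij}=S_{ij}+S_{ji}$, where*
$$
\begin{aligned}
S_{ij}={}&[\,b-a,\ c-a,\ 2a'-v_{ij}^0\,]+[\,b+c',\ c-a,\ b'-a'+\ell_j\,]\\
&-[\,c-d,\ b-d,\ 2d'-v_{ij}^1\,]-[\,c-d,\ b+c',\ b'-d'+\ell_i\,]
\end{aligned}
$$
*and $S_{ji}$ is obtained by exchanging $i$ and $j$. In particular, $P_{ij}\le4\odot\mathcal S$.*

*Proof.* By (2), we have $y_{jj}^0=y_{jj}^1=e_{jj}^0=f_{jj}^1=0$ and $f_{jj}^0=e_{jj}^1=\ell_j$, and likewise for $i$. Thus $Q_{jj}=0$ by (7). In $J_{jjk}$, the second entry of each bracket vanishes for $\alpha=0$, and the first entry vanishes for $\alpha=1$. Hence
$$
J_{jjk}=0\qquad\text{for all }j\ge1\text{ and all }k. \tag{10}
$$
By (6) and (10), we have $P_{ij}=R_{ij}+R_{ji}$ with
$$
R_{ij}=(J_{iji}+J_{ijj}-E_{ij})+(T_{jij}+T_{ijj}+T_{jji}).
$$
In the first parenthesis, the two copies of $Q_{ij}$ from (5) cancel the term $2Q_{ij}$ from (8). This is why the weights were chosen to sum to $2$. The second parenthesis equals
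$$
\sum_{\alpha,\beta,\gamma}\epsilon_\alpha\epsilon_\beta\epsilon_\gamma[x_{ji}^{\alpha\beta},x_{ij}^{\beta\gamma},x_{jj}^{\gamma\alpha}]
=[d',c,\ell_j]-[c',a,\ell_j]
=[c',c-a,\ell_j]-[c'-d',c,\ell_j].
$$
Altogether,
$$
\begin{aligned}
R_{ij}={}&[b-a,\,c-a,\,2a'-v_{ij}^0]+\underline{[b-a,\,c,\,c'-a']}+[b,\,c-a,\,b'-a'+\ell_j]\\
&-[c-d,\,b-d,\,2d'-v_{ij}^1]-[c-d,\,b,\,b'-d'+\ell_i]-\underline{[c,\,b-d,\,c'-d']}\\
&+[c',\,c-a,\,\ell_j]-\underline{[c'-d',\,c,\,\ell_j]} .
\end{aligned}
$$
Exchange the three underlined brackets with their counterparts in $R_{ji}$. This leaves $R_{ij}+R_{ji}$ unchanged. After rotating their entries, the counterparts are
$$
[c',\,c-a,\,b'-a'],\qquad[c-d,\,c',\,b'-d'],\qquad[c-d,\,c',\,\ell_i].
$$
The second, third and seventh terms now add up to $[b+c',c-a,b'-a'+\ell_j]$. The fifth, sixth and eighth add up to $-[c-d,b+c',b'-d'+\ell_i]$. So the exchange turns $R_{ij}$ into $S_{ij}$, and by symmetry it turns $R_{ji}$ into $S_{ji}$.

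The first two brackets of $S_{ij}$ share the entry $c-a$, and the last two share $c-d$. Lemma 1 gives $S_{ij}\le2\odot\mathcal S$, and the same holds for $S_{ji}$. ∎

*Proof of Theorem 3.* By Lemma 4 it suffices to decompose the terms of (9).

**Triples.** The first sum consists of $16\binom{h+1}3=(n^3-4n)/3$ rank-one tensors.

**Pairs with $i\ge1$.** By Lemma 6, these contribute $4\binom h2$ copies of $\mathcal S$.

**Pairs with $i=0$.** By (4) and (8), the tensor $P_{0j}$ is a linear combination of eight brackets and six cubes. The bracket of $\Theta_{0j0}$ with $\alpha=1$ and the bracket of $\Theta_{j0j}$ with $\alpha=0$ have the same third entry $x_{0j}^{01}+x_{j0}^{10}$. Together they need one copy of $\mathcal S$. The other six brackets need $18$ rank-one tensors. The two cubes in $E_{0j}$ and $E_{j0}$ need two more, and they vanish in characteristic $2$.

Put $t=y_{00}^0$ and $q_j^\alpha=y_{0j}^\alpha+y_{j0}^\alpha$. The remaining four cubes add up to
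$$
w\,(q_j^0+t)^{\otimes3}+(q_j^0)^{\otimes3}-(w+1)(q_j^1)^{\otimes3}.
$$
If $w+1=0$, only two rank-one tensors are left. This always happens in characteristic $2$, since $w$ is then odd. If $w+1\ne0$, put $\kappa=w/(w+1)$ and use
$$
w\,(q_j^0+t)^{\otimes3}+(q_j^0)^{\otimes3}
=(w+1)(q_j^0+\kappa t)^{\otimes3}+\kappa\,[q_j^0,t,t]+w(1-\kappa^2)\,t^{\otimes3}. \tag{11}
$$
We postpone the last two terms of (11), which again leaves two rank-one tensors. So each of the $h$ pairs contributes one copy of $\mathcal S$ and $22$ rank-one tensors, or $20$ in characteristic $2$.

**Single indices.** Put $g_i=x_{ii}^{01}+x_{ii}^{10}$. By (6), we have $3(T_{iii}+J_{iii})=\Theta_{iii}$ over $\mathbb Z$. Evaluating (4) and cancelling the factor $3$ over $\mathbb Z$, we find that in every characteristic
$$
T_{iii}+J_{iii}=\sum_\alpha\epsilon_\alpha\big(9\,y_{ii}^{\otimes3}-(y_{ii}+g_i)^{\otimes3}\big).
$$
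For $i\ge1$ this vanishes by (2), and $E_{ii}=0$ by (10). Hence $V_i=0$. By (8), the tensor $V_0$ is a linear combination of $t^{\otimes3}$, $(t+g_0)^{\otimes3}$, $g_0^{\otimes3}$ and two brackets. It therefore needs $9$ rank-one tensors.

If terms were postponed in (11), their sum over $j$ is a linear combination of $[q,t,t]$ and $t^{\otimes3}$, where $q=\sum_jq_j^0$. The bracket adds three rank-one tensors. All multiples of $t^{\otimes3}$, including the one in $V_0$, merge with its term $q\otimes t\otimes t$. The count thus rises from $9$ to $11$.

In total we have used $4\binom h2+h=\binom n2$ copies of $\mathcal S$ and at most $(n^3-4n)/3+11n+11$ rank-one tensors. In characteristic $2$ the latter number is at most $(n^3-4n)/3+10n+9$. ∎

## 4. Complexity Analysis

We now determine the exponent of the recursive algorithm obtained from Theorem 3.

**Theorem 7.** *Let $K$, $n$ and $s$ be as in Theorem 3, with $n\ge8$. Let $\omega_{\mathrm{sym}}$ be the solution $x$ of*
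$$
n^{x}=s+\binom n2\big(4+2^{x-2}\big). \tag{12}
$$
*Then the recursive algorithm with this $n\times n$ base case multiplies $N\times N$ matrices over $K$ in $O(N^{\omega_{\mathrm{sym}}})$ operations.*

*Proof.* We check the hypotheses of Theorem 2. All block dimensions are at most $2$. The number of multiplications is
$$
s+6\binom n2\le \frac{n^3}3+3n^2+\frac{20n}3+11,
$$
which is less than $n^3$ for $n\ge8$. Each of the three sums that must exceed $n^2$ equals $s+5\binom n2$, so this condition holds as well. Finally, the equations for $\omega_1,\omega_2,\omega_3$ all reduce to (12). ∎

**Corollary 8.** *The recursive algorithm has exponent*

1. *below $2.756$ for $n=32$, if the characteristic of $K$ is neither $2$ nor $7$;*
2. *below $2.7561$ for $n=30$, if the characteristic of $K$ is not $13$;*
3. *below $2.7553$ for $n=30$, if the characteristic of $K$ is $2$.*

*In particular, every field admits an exponent below $2.7561$ with a base case of size at most $32$.*

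*Proof.* We have $h-2=14$ for $n=32$ and $h-2=13$ for $n=30$, so Theorem 3 applies. The three values of $s$ are $11243$, $9301$ and $9269$. The right side of (12) divided by the left side is strictly decreasing in $x$. It is therefore enough to check that the left side is the larger one at the stated values:
$$
\begin{aligned}
32^{2.756}&>14066>14065>13227+496\cdot2^{0.756},\\
30^{2.7561}&>11778>11776>11041+435\cdot2^{0.7561},\\
30^{2.7553}&>11746>11744>11009+435\cdot2^{0.7553}.
\end{aligned}
$$
∎

## 5. Specific Decompositions

Table 1 lists some members of the family. Here $r=s+6\binom n2$ is the number of multiplications, $\omega_{\mathrm{rank}}=\log_nr$ is the exponent obtained by ignoring the shared factors, and $\omega_{\mathrm{sym}}$ is the solution of (12).

| $n$ | characteristic | $r$ | $\omega_{\mathrm{rank}}$ | $\omega_{\mathrm{sym}}$ | structure |
|---|---|---|---|---|---|
| 30 | $2$ | 11879 | 2.7586 | **2.7553** | $435\odot\mathcal S\oplus9269\odot\langle1,1,1\rangle$ |
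| 32 | $\ne2,7$ | 14219 | 2.7592 | **2.7560** | $496\odot\mathcal S\oplus11243\odot\langle1,1,1\rangle$ |
| 30 | $\ne13$ | 11911 | 2.7594 | 2.7561 | $435\odot\mathcal S\oplus9301\odot\langle1,1,1\rangle$ |
| 34 | $\ne3,5$ | 16807 | 2.7591 | 2.7562 | $561\odot\mathcal S\oplus13441\odot\langle1,1,1\rangle$ |
| 28 | $\ne2,3$ | 9867 | 2.7601 | 2.7565 | $378\odot\mathcal S\oplus7599\odot\langle1,1,1\rangle$ |
| 24 | $\ne2,5$ | 6507 | 2.7629 | 2.7588 | $276\odot\mathcal S\oplus4851\odot\langle1,1,1\rangle$ |
| 20 | $\ne2$ | 4011 | 2.7696 | 2.7648 | $190\odot\mathcal S\oplus2871\odot\langle1,1,1\rangle$ |
| 14 | $\ne5$ | 1607 | 2.7973 | 2.7915 | $91\odot\mathcal S\oplus1061\odot\langle1,1,1\rangle$ |

*Table 1: Decompositions of $\langle n,n,n\rangle$ from Theorem 3. Exponents are rounded up.*

Over $\mathbb Q$, no value of $\omega_{\mathrm{rank}}$ in the table reaches the exponent $\log_{32}14197\approx2.7587$ of [6]. The improvement of about $0.0027$ therefore depends on the shared factors. Over $\mathbb Z_2$, the first row may be compared with the exponent $2.7773$ of the $4\times4$ algorithm with $47$ multiplications [12], and with $2.7915$ for the best new decomposition over $\mathbb Z_2$ in [8].

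All but $O(n^2)$ of the linear forms in our decomposition are sums of three entries of a normalized matrix. We have not optimized the number of additions, and we make no claim about the matrix size at which the algorithm becomes faster than others. Nor do we claim that these exponents are optimal for their base sizes. In particular, our grouping leaves the $(n^3-4n)/3$ main products untouched. We do not know whether they can be rearranged to share factors too.
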